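# An Exact Statistical and Computational Tradeoff for Least Squares with a Smoothed Dantzig-type Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's smoothing is known to preserve the minimax rate of regularized Dantzig-type estimators. We ask what it costs in the leading constant. We study all estimators that minimize the sum of the least squares loss, a smoothed convex function of its gradient, and a convex regularizer. A smoothing parameter $\mu$, measured in the Hessian metric, guarantees that the proximal gradient algorithm in that metric contracts by $\rho=1/(1+2\mu)$ per iteration. Consider $s$-sparse linear regression with Gaussian noise, a nearly isometric design, and nonzero coefficients far above the threshold $\sigma\sqrt{2\log(d/s)/n}$. For fixed $\mu$, we prove that the smallest worst-case prediction risk in this family is asymptotically $(1-\rho^2)\cdot 2\sigma^2s\log(d/s)/n$. We also find the exact constant at every fixed multiple of the threshold greater than one. The lower bound follows from a deterministic inequality of Kantorovich type. The estimator attaining it depends on the design, noise level, sparsity and signal strength, and exploits the superconcentration of the Gaussian $\ell_\infty$ norm.

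## 1 Introduction

Convex regularization is a standard way to fit a high dimensional linear model $y=X\theta^*+w$, where $X\in\mathbb R^{n\times d}$, $w\sim N(0,\sigma^2I)$, and $\theta^*$ has at most $s$ nonzero entries. Let $\mathcal L(\theta)=\|y-X\theta\|_2^2/(2n)$ and $H=X^\top X/n$. A regularized M-estimator solves

$$\min_\theta\ \mathcal L(\theta)+\Omega(\theta)\tag{1.1}$$

for a convex regularizer $\Omega$. Zhao, Li, Xu and Liu, cited below as ZLXL, study the regularized Dantzig-type (RDE) estimator

$$\min_\theta\ \mathcal R^*_\mu(\nabla\mathcal L(\theta))+\tau\mathcal R(\theta),\tag{1.2}$$

where $\mathcal R$ is a norm and $\mathcal R^*_\mu$ is its dual norm, smoothed as in Nesterov (2005). For the $\ell_1$ norm they obtain squared error of order $\sigma^2s\log d/n$, even with substantial smoothing. Their Remark 4.13 allows that smoothing may cost a constant factor.

How small can that constant be made by a better choice of the two convex functions, and how does the answer depend on the smoothing? To make the question precise, we combine (1.1) and (1.2):

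$$\hat\theta\in\arg\min_\theta\ \mathcal L(\theta)+\Phi_\mu(\nabla\mathcal L(\theta))+\Omega(\theta),\qquad \Phi_\mu(z)=\sup_u\Big\{u^\top z-\Phi^*(u)-\frac\mu2u^\top Hu\Big\}.\tag{1.3}$$

Here $\Phi$ and $\Omega$ are arbitrary convex functions and $\Phi^*$ is the Fenchel conjugate. When $H=I$, the smoothing is the one used in (1.2). The term $\mathcal L$ fixes the scale of $\mu$: without it, rescaling $\Phi$ and $\Omega$ would turn any $\mu$ into any other. With it, $\mu$ determines the contraction factor $\rho=1/(1+2\mu)$ guaranteed for the proximal gradient algorithm.

Our results are as follows.

(a) For every design and every noise vector, the squared prediction error of (1.3) is at least $1-\rho^2$ times that of a rescaled estimator at any weaker multiple of the signal. Lower bounds for weak signals therefore transfer to strong signals.

(b) For nearly isometric designs, strong sparse signals and fixed $\mu$, this bound is asymptotically attained. The optimal prediction risk satisfies

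$$\frac{\text{risk}}{2\sigma^2s\log(d/s)/n}+\rho^2\ \longrightarrow\ 1.\tag{1.4}$$

(c) With the $\ell_1$ regularizer, the worst-case squared $\ell_2$ risk on strong signals is at least $(2-o(1))\sigma^2s\log(d/s)/n$ for every convex loss, provided that the minimizer is almost surely unique. This includes (1.2) with any fixed tuning. On orthogonal designs, the estimators in (b) thus improve on the RDE estimator by any prescribed constant factor.

The constant 2 is the minimax constant over all sparse vectors (Donoho et al., 1992; Su and Candès, 2016). Thresholding and nonconvex methods do much better on strong signals (Zhang, 2010; Ndaoud, 2019). The closest lower bounds for convex methods concern (1.1). Bellec (2018) identifies a large signal bias for seminorm regularizers and derives sharp bounds for the Lasso. Celentano and Montanari (2022) prove lower bounds for broad classes of convex regularizers under Gaussian designs with $n$ proportional to $d$. Oymak and Hassibi (2016) show that the normalized risk of proximal denoising is largest in the small noise limit, which is the phenomenon in (a) at $\rho=0$. These results keep the least squares loss, so they concern the endpoint $\rho=0$ of (1.4).

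Tradeoffs between time and sample size through relaxation or smoothing are studied by Chandrasekaran and Jordan (2013) and Bruer et al. (2014). We are not aware of an earlier tradeoff that is exact and optimal over both the loss and the regularizer.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. We write $\|v\|_{(s)}$ for the Euclidean norm of the $s$ entries of $v$ that are largest in magnitude. The $j$th column of $X$ is $X_j$, and $P_V$ is the orthogonal projection onto a subspace $V$. For a nonnegative vector $\pi$ and an index set $T$, we put $\pi(T)=\sum_{j\in T}\pi_j$. Throughout,

$$\lambda=\sqrt{2\log(d/s)},\qquad Q=1+\frac1\mu,\qquad \rho=\frac{Q-1}{Q+1}=\frac1{1+2\mu},\qquad \omega=\frac{\rho}{\sqrt{1-\rho^2}}.$$

We state the assumptions in §2 and the computational properties in §3. The statistical results are in §4, and their scope is discussed in §5. The main proofs are in §6, and the remaining ones are in the appendices.

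## 2 Background

We consider a sequence of problems with deterministic designs and $s/d\to0$. All limits are taken along this sequence. The lower bound on the risk uses the first of the following assumptions, and the matching construction uses both.

**Assumption 2.1.** We have $\|X_j\|=\sqrt n$ for all $j$, and $\|X\theta\|^2/n\ge\kappa\|\theta\|^2$ for all $2s$-sparse $\theta$.

**Assumption 2.2.** For some $\delta\to0$, every $2s$-sparse $\theta$ satisfies
$$(1-\delta)\|\theta\|^2\le\|X\theta\|^2/n\le(1+\delta)\|\theta\|^2.$$
Moreover, $s\log(d/s)/N\to0$, where $N$ is the rank of $X$.

**Example 2.3 (Orthogonal Design).** If $H=I$, both assumptions hold with $\kappa=1$. The prediction error $\|X(\hat\theta-\theta^*)\|^2/n$ then equals the squared $\ell_2$ error.

**Example 2.4 (Gaussian Design).** Suppose that $X$ is obtained by normalizing the columns of a matrix with independent standard Gaussian entries. If $s\log(d/s)/n\to0$, both assumptions hold with probability tending to one, with $\kappa\to1$. This permits $d\gg n$.

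For $a\ge1$, the signals of strength $a$ are

$$\Theta(a)=\big\{\theta:\ \|\theta\|_0\le s,\ \ |\theta_j|\ge a\sigma\lambda/\sqrt n\ \text{ whenever }\theta_j\ne0\big\}.$$

We call $(\Phi,\Omega)$ *admissible* if $\Phi$ is finite and convex, $\Omega$ is proper and convex, and (1.3) has a minimizer for every $y$. Both functions may depend on $X,\sigma,s,a,\mu$, but not on $y$. The optimal normalized risk is

$$\mathcal E(\mu,a)=\inf_{(\Phi,\Omega)\text{ admissible}}\ \sup_{\theta^*\in\Theta(a)}\ \frac{\mathbb E\|X(\hat\theta-\theta^*)\|^2}{2\sigma^2s\log(d/s)}.$$

## 3 Smoothing and Proximal Gradient Algorithm

In this section and in all proofs, we replace $X,y,\theta$ by $X/\sqrt n,\ y/\sigma,\ \sqrt n\,\theta/\sigma$. We also project $y$ onto the column space of $X$, which we identify with $\mathbb R^N$. These changes preserve the family (1.3). After them, $X\in\mathbb R^{N\times d}$ has full row rank and unit columns, $w\sim N(0,I_N)$, and $\mathcal L(\theta)=\|y-X\theta\|^2/2$.

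### 3.1 Smoothed Approximation

For a function $h$ on $\mathbb R^N$, we write its Moreau envelope as
$$M_\mu h(r)=\min_z\Big\{h(z)+\frac{\|r-z\|^2}{2\mu}\Big\}.$$

**Lemma 3.1.** *For an admissible pair, the fit $\hat m=X\hat\theta$ is the unique solution of*

$$\min_m\ f(y-m)+g(m),\tag{3.1}$$

*where $g$ is closed, proper and convex, and $f$ is 1-strongly convex with a $Q$-Lipschitz gradient.*

*Conversely, let $g$ be finite and convex. Let $f$ be $c$-strongly convex, with a gradient whose Lipschitz constant is less than $cQ$. Then the solution of (3.1) is the fit of an admissible pair.*

*Proof.* Let $h(r)=\Phi(-X^\top r)$. Fenchel duality gives $\Phi_\mu(-X^\top r)=M_\mu h(r)$, so we take $f=\|\cdot\|^2/2+M_\mu h$. Let $g$ be the closure of $m\mapsto\inf\{\Omega(\theta):X\theta=m\}$. Optimality of $\hat\theta$ gives $\nabla f(y-\hat m)\in\partial g(\hat m)$, which proves the first part.

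For the converse, $\phi=f/c-\|\cdot\|^2/2$ is convex, and its gradient has Lipschitz constant less than $1/\mu$. Hence $\phi^*-\mu\|\cdot\|^2/2$ is strongly convex. Its conjugate $h$ is finite and satisfies $M_\mu h=\phi$. Take $\Phi(z)=h(-(XX^\top)^{-1}Xz)$ and $\Omega(\theta)=g(X\theta)/c$. ∎

### 3.2 Convergence Analysis

Let $\eta=2/(1+Q)$ and $\mathcal T(r)=r-\eta\nabla f(r)$. The proximal gradient algorithm for (3.1) is

$$m^{(j+1)}=\operatorname{prox}_{\eta g}\big(y-\mathcal T(y-m^{(j)})\big).\tag{3.2}$$

Each iteration solves a problem of the form (1.1) with a corrected response.

The curvature of $\|\cdot\|^2/2-\eta f$ lies in $[-\rho,\rho]$, so its gradient $\mathcal T$ is $\rho$-Lipschitz. Since proximal operators are nonexpansive, we obtain the standard guarantee

$$\|m^{(j+1)}-\hat m\|^2\le\rho^2\|m^{(j)}-\hat m\|^2.\tag{3.3}$$

Equality holds when $g=0$ and $f$ is a quadratic whose Hessian has eigenvalues $1$ and $Q$ only. The fixed point equation for (3.2) also shows that $y\mapsto\hat m$ is Lipschitz with constant $(1+\rho)/(1-\rho)=Q$.

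## 4 Statistical Properties

For $a\ge1$, define

$$K(\mu,a)=\|A_{1/a}\|^{-2},\qquad A_t=\begin{pmatrix}1&(1-t)\omega\\0&t\end{pmatrix}.$$

Since $A_t=tI+(1-t)A_0$ and $\|A_0\|^2=1+\omega^2$, we have

$$1-\rho^2\le K(\mu,a)\le1,\qquad \lim_{a\to\infty}K(\mu,a)=1-\rho^2=\frac{4Q}{(1+Q)^2}.\tag{4.1}$$

The last expression is the constant in the classical Kantorovich inequality. Our first theorem is deterministic and needs no assumption on the design.

**Theorem 4.1.** *Fix an admissible pair, $a\ge1$, and arbitrary vectors $\theta^*$ and $w$. Let $\hat\theta$ solve (1.3) with response $X\theta^*+w$. Let $\hat\theta_a$ solve (1.3) with response $X\theta^*/a+w$ and regularizer $\Omega(a\theta)/a$. Then*

$$\|X(\hat\theta-\theta^*)\|^2\ \ge\ K(\mu,a)\,\|X(\hat\theta_a-\theta^*/a)\|^2.$$

The proof is in §6.1. To apply the theorem, we weaken the signal until its support can no longer be located.

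### 4.1 Sparse Linear Regression

**Corollary 4.2.** *Suppose that Assumption 2.1 holds. For fixed $\mu>0$ and $a\ge1$,*

$$\mathcal E(\mu,a)\ge(1-o(1))\,\kappa\,K(\mu,a).$$

*Moreover, $\mathcal E(\mu,a)\ge(1-o(1))\,\kappa\,(1-\rho^2)$ uniformly over all $\mu>0$ and $a\ge1$.*

The proof is in Appendix A. In particular, if $\kappa$ is bounded away from zero, the oracle risk $O(\sigma^2s/n)$ requires $\mu=O(1/\log(d/s))$, however strong the signals are.

Our main theorem shows that the constant in Corollary 4.2 is exact.

**Theorem 4.3.** *Suppose that Assumptions 2.1 and 2.2 hold. For every fixed $\mu>0$ and $a>1$,*

$$\mathcal E(\mu,a)\longrightarrow K(\mu,a).$$

*If instead $a\to\infty$ with $\mu$ fixed, then $\mathcal E(\mu,a)\to1-\rho^2$.*

The proof is in §6.2. On strong signals, the fraction of the minimax risk that can be removed equals the fraction of the squared optimization error that (3.3) allows to survive one iteration.

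**Example 4.4.** As $a\to\infty$, the choices $\mu=1/2$, $1/4$ and $1/10$ give optimal risks equal to $3/4$, $5/9$ and $11/36$ of the minimax risk. For every fixed $a>1$, we have $K(\mu,a)\to0$ as $\mu\to0$.

### 4.2 The $\ell_1$ Regularizer

The next result shows that changing the loss alone does not improve the $\ell_2$ risk.

**Proposition 4.5.** *Suppose that $\|X_j\|=\sqrt n$ for all $j$. Let $\hat\theta$ minimize $F(\nabla\mathcal L(\theta))+\tau\|\theta\|_1$, where the finite convex function $F$ and $\tau>0$ do not depend on $y$. If the minimizer is almost surely unique, then uniformly over $F$, $\tau$ and $a\ge1$,*

$$\sup_{\theta^*\in\Theta(a)}\mathbb E\|\hat\theta-\theta^*\|^2\ge(1-o(1))\frac{2\sigma^2s\log(d/s)}n.$$

The proof is in Appendix B. Taking $F=\mathcal R^*_\mu$ gives the estimator in Corollary 4.4 of ZLXL.

## 5 Discussion

The upper bound in Theorem 4.3 is for fixed $\mu$, and the convergence in our proof is very slow. The construction identifies the limit of the family (1.3), and we do not propose it for practical use.

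The computational side of (1.4) is the guarantee (3.3), not a hardness statement about all algorithms. Multistage and nonconvex estimators lie outside the family.

Theorem 4.1 does not use sparsity or Gaussian noise. After vectorization, it also applies to the multivariate and reduced rank regression models of ZLXL. We have not determined the exact constants for those models.

## 6 Proofs of Main Results

### 6.1 Proof of Theorem 4.1

Let $t=1/a$ and $m^*=X\theta^*$. The second problem is (3.1) with $g$ replaced by $tg(\cdot/t)$. Write the two fits as $m^*+e$ and $tm^*+e_t$. The optimality conditions are

$$u:=\nabla f(w-e)\in\partial g(m^*+e),\qquad u_t:=\nabla f(w-e_t)\in\partial g(m^*+e_t/t).$$

The second condition also shows that $\hat\theta_a$ exists: it is $t$ times a solution of the original problem with response $m^*+e_t/t+w-e_t$.

Put $D=e_t-e$. If $D=0$, the claim follows from $K\le1$. Otherwise, since $\mathcal T$ is $\rho$-Lipschitz,

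$$\|D-\eta(u-u_t)\|\le\rho\|D\|.$$

Thus $v=(u-u_t)/\|u-u_t\|$ is well defined, $v^\top D>0$, and $D$ is within distance $\rho\|D\|$ of the line spanned by $v$. Decompose

$$D=\xi v+D_\perp,\qquad e=-cv+e_\perp,$$

with $D_\perp$ and $e_\perp$ orthogonal to $v$. Then $\xi>0$ and $\|D_\perp\|\le\omega\xi$.

Monotonicity of $\partial g$ gives $v^\top(te-e_t)\ge0$, that is, $\xi\le(1-t)c$. We also have

$$\|e_t\|^2\le(\|e_\perp\|+\omega\xi)^2+(c-\xi)^2.$$

The right side is convex in $\xi$. At $\xi=0$ it equals $\|e\|^2$. At $\xi=(1-t)c$ it equals $\|A_t(\|e_\perp\|,c)^\top\|^2$. Both values are at most $\|A_t\|^2\|e\|^2$. ∎

### 6.2 Proof of Theorem 4.3

The lower bounds are Corollary 4.2 with $\kappa=1-\delta$. For the upper bounds, we prove

$$\limsup\mathcal E(\mu_0,a)\le K(\mu,a)\qquad\text{for all fixed }0<\mu_0<\mu\text{ and }a>1.\tag{6.1}$$

This suffices because $K$ is continuous, the classes $\Theta(a)$ decrease in $a$, and (4.1) holds.

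Equality in §6.1 requires the error to have a component transverse to the signal, and the loss must detect that component without picking up more noise. No linear statistic can do this, since a linear function of $w$ with unit gradient has unit variance. The $\ell_\infty$ norm of a long Gaussian vector, however, has unit gradient and almost no variance. This is an instance of superconcentration (Chatterjee, 2014). We use such norms as nearly noiseless extra coordinates, on which the regularizer records the selected support for the loss to read.

Put $k=s\lambda^2$ and fix a small $\epsilon>0$. Below, $C$ depends only on $\mu_0,\mu,a$. The $o(\cdot)$ terms are taken with $\epsilon$ fixed and are uniform in $\theta^*$.

**Step 1: The extremal configuration.** Let $\iota=(1,0)^\top$.

**Lemma 6.1.** *There are $\alpha,b\in\mathbb R^2$ with $\|\alpha\|^2=K(\mu,a)$ such that the vectors*

$$x=-\alpha-\mu b,\qquad b'=a\iota+\alpha,\qquad x'=b-\alpha$$

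*satisfy*

$$b^\top(x-\iota)=b'^\top(x'-\iota)=0,\qquad b_1,\,b_1',\,b_2'\ge0,\qquad x_1\ge-1,\qquad x_1'>1.$$

*Proof.* Let $t=1/a$. The matrix $A_t^\top A_t$ has positive entries, so it has a top eigenvector $(c_0,c)$ with positive entries. Scale it so that its image under $A_t$ has unit length. For an orthonormal basis $v,v_\perp$ of $\mathbb R^2$, put

$$\alpha=c_0v_\perp-cv,\qquad D=(1-t)c\,(v+\omega v_\perp).$$

Then $\|\alpha\|^2=K(\mu,a)\le1$ and $\|\alpha+D\|=1$. Choose the basis so that $\alpha+D=-\iota$ and $\alpha_2\ge0$. It follows that $v_1=tc>0$ and $v^\top b'=atc-c=0$.

Set $b=\sqrt Q\|D\|v-D$. Then $x'=\iota+\sqrt Q\|D\|v$, so $x_1'>1$ and $b'^\top(x'-\iota)=0$. Since $v^\top D=2\sqrt Q\|D\|/(1+Q)$,

$$b^\top D=\frac{Q-1}{Q+1}\|D\|^2,\qquad \|b\|^2=\frac{(Q-1)^2}{Q+1}\|D\|^2.$$

Hence $x-\iota=D-\mu b$ is orthogonal to $b$. This also gives $\|x-\iota\|\le\|D\|\le2$, so $x_1\ge-1$. Finally, $b_1=x_1'+\alpha_1>0$, $b_1'=a+\alpha_1>0$ and $b_2'=\alpha_2\ge0$. ∎

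**Step 2: The extra coordinates.** We index the signed columns $\pm X_j$ by a set of size $2d$. For $\pi=(\pi^+,\pi^-)\in\mathbb R^{2d}$, write $\pi^\circ=\pi^+-\pi^-$. The following lemma is proved in Appendix C.

**Lemma 6.2.** *Sufficiently far along the sequence, there exist integers $L$ and $p$, a number $\gamma\in(0,\epsilon]$, and a matrix $G\in\{0,1\}^{p\times2d}$ with $L$ ones in each column. There also exist orthogonal subspaces $V_1,\dots,V_p$ of $\mathbb R^N$ with sum $V$, and convex functions $\chi_i(z)$ depending only on $P_{V_i}z$. With $\beta=\lambda/\sqrt L$, they have the following properties.*

*(i) $\|\nabla\chi_i\|\le1$, the map $\beta\nabla\chi_i$ is $\epsilon$-Lipschitz, and $\mathbb E\|\nabla\chi_i(w)\|^2\ge1-\epsilon$.*

*(ii) Any $j\le2s$ columns of $G$ together have ones in at least $jL-\gamma sL$ rows.*

*(iii) $\|P_VX\theta\|\le o(1)\|\theta\|$ for all $s$-sparse $\theta$.*

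*(iv) $\mathbb E\max_{(\pi,\zeta)\in\mathcal P}|B_\zeta(w)|\le10\epsilon k$, where $B_\zeta=\beta\sum_i\zeta_i\chi_i$ and*

$$\mathcal P=\big\{(\pi,\zeta)\in[0,1]^{2d}\times[0,1]^p:\ \|\pi\|_1\le s,\ \ \zeta\le G\pi,\ \ \|G\pi-\zeta\|_1\le\gamma sL\big\}.$$

For $(\pi,\zeta)\in\mathcal P$ we have $\|\zeta\|^2\le sL$. By (i) and orthogonality, $\nabla B_\zeta$ takes values in $V$, has norm at most $\sqrt k$, and is $\epsilon$-Lipschitz. Also, $\pi^\circ$ is a convex combination of $s$-sparse sign vectors, so

$$|\xi^\top\pi^\circ|\le\sqrt s\,\|\xi\|_{(s)}\qquad\text{for all }\xi\in\mathbb R^d.\tag{6.2}$$

**Step 3: The estimator.** For $c\in\mathbb R^2$, define

$$h^c(z)=\max_{(\pi,\zeta)\in\mathcal P}\big\{c_1U_\pi(z)+c_2B_\zeta(z)\big\},\qquad U_\pi(z)=\lambda z^\top X\pi^\circ-\lambda^2\|\pi\|_1.$$

For $c\in\{b,b'\}$, this function is $C\sqrt k$-Lipschitz. Let $\mathcal D=\{u:\|X^\top u\|_\infty\le x_1'\lambda\}$, which is compact. We use (3.1) with

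$$f(r)=\tfrac12\|r\|^2+M_\mu h^b(r),\qquad g(m)=\max_{u\in\mathcal D}\{u^\top m-h^{b'}(u)\}.$$

Since $b_2'\ge0$, the function $h^{b'}$ is convex. Thus $g$ is finite, and $g^*$ equals $h^{b'}$ on $\mathcal D$ and $+\infty$ elsewhere.

Let $\epsilon_1=|b_2|\epsilon$, and take $\epsilon$ small enough that $\mu\epsilon_1<1$. The function $h^b+\epsilon_1\|\cdot\|^2/2$ is convex. With $\epsilon_2=\epsilon_1/(1-\mu\epsilon_1)$, it follows that

$$h^b(z)+\frac{\|r-z\|^2}{2\mu}+\frac{\epsilon_2}2\|r\|^2$$

is jointly convex in $(r,z)$. Hence $f$ is $(1-\epsilon_2)$-strongly convex. Moreover, $M_\mu h^b-\|\cdot\|^2/(2\mu)$ is a minimum of affine functions and so is concave. Therefore $\nabla f$ is $(1+1/\mu)$-Lipschitz.

For small $\epsilon$ we have $\epsilon_2\le1/2$ and $1+1/\mu<(1-\epsilon_2)(1+1/\mu_0)$. By Lemma 3.1, the estimator belongs to the family (1.3) with parameter $\mu_0$.

**Step 4: Approximate subgradients.** Fix $\theta^*\in\Theta(a)$, with support $S$, sign vector $\ell$, and signed support $T$. Let $\pi^*$ be the indicator of $T$, and let $\zeta^*=\min(1,G\pi^*)$ entrywise. By (ii), $(\pi^*,\zeta^*)\in\mathcal P$. Define

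$$E_1=\lambda X\ell,\qquad E_2=\nabla B_{\zeta^*}(w),$$

and, for $v\in\mathbb R^2$,

$$E(v)=v_1E_1+v_2E_2,\qquad z_v=w+E(v).$$

Assumption 2.2 and (iii) give

$$\|E(v)\|^2\le(1+o(1))\,k\,\|v\|^2.\tag{6.3}$$

Let $\bar w\in\mathbb R^d$ vanish on $S$, and equal $X^\top w$ clipped to $[-\lambda,\lambda]$ off $S$. A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-\lambda)_+^2\le e^{-\lambda^2/2}=s/d$. Hence $\mathbb E\|X^\top w-\bar w\|^2\le2s$. By Markov's inequality, (i) and (iv), the following hold together with probability at least $0.7$:

$$\|X^\top w-\bar w\|^2\le20s,\qquad \max_{\mathcal P}|B_\zeta(w)|\le100\epsilon k,\qquad \beta^2\sum_i\zeta_i^*\big(1-\|\nabla\chi_i(w)\|^2\big)\le10\epsilon k.\tag{6.4}$$

We work on this event. We have $\|(X^\top X-I)\ell\|_{(s)}\le\delta\sqrt s$, and (iii) gives $\|X^\top E_2\|_{(s)}=o(\sqrt k)$. Since $\lambda\to\infty$, for $v\in\{x,x'\}$ we obtain

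$$X^\top z_v=v_1\lambda\ell+\bar w+\xi_v,\qquad \|\xi_v\|_{(s)}=o(\sqrt k).\tag{6.5}$$

**Lemma 6.3.** *On the event (6.4), for $(c,v)=(b,x)$ or $(b',x')$ and every $z$,*

$$h^c(z)\ge h^c(z_v)+E(c)^\top(z-z_v)-C\epsilon\big(k+\|z-z_v\|^2\big).$$

*Proof.* Fix $(\pi,\zeta)\in\mathcal P$. Pair the vector $v_1\lambda\ell+\bar w$ with a signed coordinate vector. The result is $v_1\lambda$ for a signed index in $T$. It is at most $\lambda$ for every other signed index, because $-v_1\le1$ and $\|\bar w\|_\infty\le\lambda$. By (6.2) and (6.5),

$$U_\pi(z_v)\le(v_1-1)\lambda^2\pi(T)+o(k),\tag{6.6}$$

with equality up to $o(k)$ when $\pi=\pi^*$.

Next, $(G\pi)^\top\zeta^*$ equals $L\pi(T)$ plus the contribution of the columns outside $T$. By (ii), any set of at most $s$ such columns has at most $\gamma sL$ ones in the rows covered by $T$. That contribution therefore lies in $[0,\gamma sL]$. Since $G\pi-\zeta$ is nonnegative with sum at most $\gamma sL$,

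$$|\zeta^\top\zeta^*-L\pi(T)|\le\gamma sL.$$

Now $\nabla B_\zeta(w)^\top E_2=\beta^2\sum_i\zeta_i\zeta_i^*\|\nabla\chi_i(w)\|^2$. By (6.4), it differs from $\lambda^2\pi(T)$ by at most $11\epsilon k$. By (iii), $\nabla B_\zeta(w)^\top E_1=o(k)$. Expanding $B_\zeta$ around $w$ and using (6.3) and (6.4), we get

$$|B_\zeta(z_v)-v_2\lambda^2\pi(T)|\le C\epsilon k.\tag{6.7}$$

Recall that $c_1\ge0$ and $c^\top(v-\iota)=0$. Then (6.6) and (6.7) give $h^c(z_v)\le C\epsilon k$. They also show that $\phi=c_1U_{\pi^*}+c_2B_{\zeta^*}$ satisfies $\phi(z_v)\ge-C\epsilon k$.

The gradient of $\phi$ is $C\epsilon$-Lipschitz and equals $E(c)$ at $w$. Hence $\|\nabla\phi(z_v)-E(c)\|\le C\epsilon\sqrt k$. The lemma follows from $h^c\ge\phi$ by expanding $\phi$ around $z_v$. ∎

**Step 5: A feasible dual point.** We claim that there is $\tilde u\in\mathcal D$ with

$$X_S^\top\tilde u=x_1'\lambda\ell_S,\qquad \|\tilde u-z_{x'}\|=o(\sqrt k).\tag{6.8}$$

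We use the block decomposition of Candès and Tao (2007). Given $\theta\in\mathbb R^d$, split $S^c$ into blocks $S_1,S_2,\dots$ of size $s$ in decreasing order of $|\theta_j|$. For $\delta\le1/2$,

$$\sum_{i\ge2}\|\theta_{S_i}\|\le\frac{\|\theta_{S^c}\|_1}{\sqrt s},\qquad \|\theta_{S\cup S_1}\|\le\sqrt2\,\|X\theta\|+\sqrt3\,\frac{\|\theta_{S^c}\|_1}{\sqrt s}.$$

Consequently, with $\xi=\xi_{x'}$,

$$\xi^\top\theta\le\|\xi\|_{(s)}\big(2\|X\theta\|+4\|\theta_{S^c}\|_1/\sqrt s\big).$$

Since $x_1'>1$, eventually $4\|\xi\|_{(s)}/\sqrt s\le(x_1'-1)\lambda$. Then (6.5) gives, for all $\theta$,

$$\theta^\top X^\top z_{x'}\le x_1'\lambda\big(\ell^\top\theta+\|\theta_{S^c}\|_1\big)+2\|\xi\|_{(s)}\|X\theta\|.$$

The right side is the support function of the compact convex set

$$x_1'\lambda\,\partial\|\theta^*\|_1+\{X^\top z:\|z\|\le2\|\xi\|_{(s)}\}.$$

So $X^\top z_{x'}$ belongs to this set, which proves (6.8).

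**Step 6: The risk.** Our candidate fit and residual are

$$\tilde m=X\theta^*+E(\alpha),\qquad \tilde r=y-\tilde m=z_x+\mu E(b).$$

Let $z$ attain the minimum defining $M_\mu h^b(\tilde r)$. Comparing its value with that of $z_x$ and applying Lemma 6.3 gives

$$\frac{\|z-z_x\|^2}{2\mu}\le C\epsilon\big(k+\|z-z_x\|^2\big).$$

For small $\epsilon$, this implies $\|z-z_x\|\le C\sqrt{\epsilon k}$. We have $\nabla f(\tilde r)=\tilde r+(\tilde r-z)/\mu$ and $\tilde r+E(b)=z_{x'}$. Hence, by (6.8),

$$\|\nabla f(\tilde r)-\tilde u\|\le C\sqrt{\epsilon k}.\tag{6.9}$$

Let $\hat m$ be the actual fit and $\hat u=\nabla f(y-\hat m)$. Then $\hat m\in\partial g^*(\hat u)$, so $\hat u\in\mathcal D$ and

$$h^{b'}(\tilde u)\ge h^{b'}(\hat u)+\hat m^\top(\tilde u-\hat u).\tag{6.10}$$

Write $\tilde m=E(b')+X(\theta^*-a\lambda\ell)$. Because $|\theta_j^*|\ge a\lambda$ on $S$ and $\hat u\in\mathcal D$, (6.8) gives

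$$(\theta^*-a\lambda\ell)^\top X^\top(\hat u-\tilde u)\le0.$$

Combining this with Lemma 6.3, (6.8) and the Lipschitz bound on $h^{b'}$ yields

$$h^{b'}(\hat u)\ge h^{b'}(\tilde u)+\tilde m^\top(\hat u-\tilde u)-C\epsilon\big(k+\|\hat u-\tilde u\|^2\big).\tag{6.11}$$

Put $\Delta=\|\hat m-\tilde m\|$. By (6.9), $\|\hat u-\tilde u\|\le C\Delta+C\sqrt{\epsilon k}$. We add (6.10) and (6.11), and then use (6.9) and the strong convexity of $f$:

$$-C\epsilon(k+\Delta^2)\le(\hat m-\tilde m)^\top(\hat u-\tilde u)\le-\tfrac12\Delta^2+C\sqrt{\epsilon k}\,\Delta.$$

Thus $\Delta\le C\sqrt{\epsilon k}$ for small $\epsilon$. By (6.3), with probability at least $0.7$,

$$\|\hat m-X\theta^*\|\le\big(\sqrt{K(\mu,a)}+C\sqrt\epsilon\big)\sqrt k.$$

By §3.2, the left side is a $C$-Lipschitz function of $w$. Gaussian concentration shows that its $L^2$ norm exceeds its median by at most $C$. Since $k\to\infty$,

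$$\limsup\mathcal E(\mu_0,a)\le\big(\sqrt{K(\mu,a)}+C\sqrt\epsilon\big)^2.$$

Letting $\epsilon\to0$ proves (6.1). ∎

## A Proof of Corollary 4.2

Choose $s$ disjoint groups of $\lfloor d/s\rfloor$ coordinates. Independently for each $i$, draw a uniform index $J_i$ from the $i$th group. Let $\theta^0$ equal $M=\lambda-2\sqrt\lambda$ at these indices and zero elsewhere, and observe $X\theta^0+w$.

Condition on all indices except $J_i$ and subtract their contribution. When $J_i=j$, the likelihood ratio against pure noise is $\exp(M^2/2+MX_j^\top w)$. We split on the event $X_j^\top w\le\sqrt\lambda$ and change measure. This shows that any guess of $J_i$, possibly randomized, succeeds with probability at most

$$\mathbb P(Z>\sqrt\lambda)+\frac{\exp(M^2/2+M\sqrt\lambda)}{\lfloor d/s\rfloor}\le e^{-\lambda/2}+2e^{\{(\lambda-\sqrt\lambda)^2-\lambda^2\}/2}=o(1).$$

Let $\theta'$ be a conditionally independent draw from the posterior, with indices $J_i'$. Each $J_i'$ is such a guess. The Bayes risk for estimating $X\theta^0$ is therefore

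$$\tfrac12\mathbb E\|X(\theta^0-\theta')\|^2\ge\kappa M^2\sum_i\mathbb P(J_i\ne J_i')=(1-o(1))\kappa s\lambda^2.$$

Put $a'=a\lambda/M$, so that $\theta^*=a'\theta^0\in\Theta(a)$. Apply Theorem 4.1 with $a'$ and average over $\theta^0$ and $w$. This gives

$$\mathcal E(\mu,a)\ge(1-o(1))\,\kappa\,K(\mu,a'),$$

where the $o(1)$ depends only on $d/s$. The two claims follow from continuity of $K$ and from (4.1). ∎

## B Proof of Proposition 4.5

Suppose that $\hat\theta$ is a minimizer at $y$ and $\hat\theta_j>0$. For any $t\ge-\hat\theta_j$, adding $t$ to $\hat\theta_j$ gives a minimizer at $y+tX_j$. Indeed, the residual is unchanged and the subdifferential of the $\ell_1$ norm does not shrink. By uniqueness, almost everywhere,

$$(\hat\theta_j)_+=(X_j^\top y-T_j)_+,$$

where $T_j\in(-\infty,\infty]$ depends only on the component of $y$ orthogonal to $X_j$.

Let $\theta^S$ equal $a\lambda$ on $S$ and zero elsewhere. Draw a uniform set $S$ of size $s-1$ and a uniform index $j\notin S$. With the same noise, $T_j$ is the same under $\theta^S$ and $\theta^{S\cup\{j\}}$. Put $W=T_j-X_j^\top X\theta^S$ and $Z=X_j^\top w$, which are independent. Then

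$$(\hat\theta_j)_+=(Z-W)_+\ \text{ under }\theta^S,\qquad a\lambda-\hat\theta_j\ge\min(a\lambda,W-Z)\ \text{ under }\theta^{S\cup\{j\}}.$$

Let $p_0=\mathbb P(W\le\lambda-\sqrt\lambda)$. The average risk at $\theta^S$ is at least

$$(d-s+1)\,p_0\,\mathbb P(Z\ge\lambda-\sqrt\lambda+1)=s\,p_0\,e^{(1+o(1))\lambda^{3/2}}.$$

If this exceeds $s\lambda^2$, we are done. Otherwise $p_0=o(1)$, and the average risk at $\theta^{S\cup\{j\}}$ is at least

$$s(1-p_0)\,\mathbb P(Z\le\sqrt\lambda)\,(\lambda-2\sqrt\lambda)^2=(1-o(1))s\lambda^2.\qquad∎$$

## C Proof of Lemma 6.2

**Property (i).** For $Z\sim N(0,I_q)$, the variance of $\|Z\|_\infty$ tends to zero as $q\to\infty$ (see Boucheron and Thomas, 2012). Fix $q$ so that it is less than $\epsilon^2$. Let $\chi$ be the smoothed $\ell_\infty$ norm

$$\max_{\|v\|_1\le1}\Big\{v^\top z-\frac\nu2\|v\|^2\Big\},$$

minus its mean under $N(0,I_q)$. It is convex, and its gradient has norm at most one and is $1/\nu$-Lipschitz.

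As $\nu\to0$, the smoothed norm converges uniformly to $\|\cdot\|_\infty$, and $\|\nabla\chi(Z)\|\to1$ almost surely. Fix $\nu$ so that $\operatorname{Var}\chi(Z)\le\epsilon^2$ and $\mathbb E\|\nabla\chi(Z)\|^2\ge1-\epsilon$. Then there is $t_0>0$ such that

$$\log\mathbb Ee^{t\chi(Z)}\le\epsilon^2t^2\qquad\text{for }|t|\le t_0.\tag{C.1}$$

Set

$$\beta_0=\epsilon\min(1,\nu,t_0),\qquad L=\lceil\lambda^2/\beta_0^2\rceil,\qquad \gamma=\epsilon^2\beta_0^2,\qquad p=2sL\lceil e^{5/\gamma}\rceil.$$

Eventually $\beta_0/2\le\beta\le\beta_0$. Each $V_i$ will have dimension $q$, and $\chi_i$ is $\chi$ in orthonormal coordinates of $V_i$. This gives (i).

**Property (ii).** We use the usual random construction of an unbalanced expander, as in sparse recovery (Berinde et al., 2008). Divide the rows into $L$ equal groups. In each column, independently place a one in a uniform row of each group.

Fix $2s$ columns and expose their $2sL$ ones in order. Each falls in an already occupied row with conditional probability at most $e^{-5/\gamma}$. The probability of more than $\gamma sL$ repetitions is therefore at most $2^{2sL}e^{-5sL}$.

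There are at most $(ed/s)^{2s}\le e^{3sL}$ choices of columns. By the union bound, some $G$ has at most $\gamma sL$ repetitions for every choice. Removing columns cannot increase the number of repetitions, so (ii) follows.

**Property (iii).** For fixed $\epsilon$, we have $pq=O(k)=o(N)$. Let $V$ be a uniformly random subspace of dimension $pq$. Concentration on the sphere gives, for each unit vector $z$ and a universal $c>0$,

$$\mathbb P\big(\|P_Vz\|>(\sqrt{pq}+t)/\sqrt N\big)\le2e^{-ct^2}.$$

Apply this to $1/2$-nets of the unit spheres in the spans of all sets of $s$ columns. These nets have at most $(5ed/s)^s$ points in total. We obtain a subspace with $\|P_VX\theta\|\le O(\sqrt{k/N})\|X\theta\|$ for all $s$-sparse $\theta$. Fix it and split it into $p$ orthogonal subspaces of dimension $q$.

**Property (iv).** Suppose that $Y_1,\dots,Y_{2d}$ satisfy $\log\mathbb Ee^{tY_j}\le\psi$ for some $t>0$ and $\psi\ge0$. For $(\pi,\zeta)\in\mathcal P$ and $y_0\ge0$,

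$$\pi^\top Y\le sy_0+\sum_j(Y_j-y_0)_+\le sy_0+\frac1t\sum_je^{t(Y_j-y_0)}.$$

Take $y_0=(\psi+\log(2d/s))/t$. Eventually $1+\log(2d/s)\le\lambda^2$, so

$$\mathbb E\max_{\mathcal P}\pi^\top Y\le s(\psi+\lambda^2)/t.\tag{C.2}$$

The variables $\chi_i(w)$ are independent. Apply (C.2) to $Y_j=\pm\sum_iG_{ij}\chi_i(w)$ with $t=\beta/\epsilon\le t_0$. By (C.1) we may take $\psi=L\beta^2=\lambda^2$, and hence

$$\beta\,\mathbb E\max_{\mathcal P}\Big|\sum_i(G\pi)_i\chi_i(w)\Big|\le4\epsilon k.$$

Each $\chi_i$ is centered and 1-Lipschitz, so $\mathbb Ee^{\chi_i(w)^2/4}\le\sqrt2$. Applying (C.2) with $t=1/4$ and $\psi=L$ gives

$$\mathbb E\max_{\mathcal P}\sum_i(G\pi)_i\chi_i(w)^2\le8sL.$$

On $\mathcal P$ we have $0\le G\pi-\zeta\le G\pi$ and $\|G\pi-\zeta\|_1\le\gamma sL$. The Cauchy–Schwarz inequality then yields

$$\beta\,\mathbb E\max_{\mathcal P}\Big|\sum_i(G\pi-\zeta)_i\chi_i(w)\Big|\le\beta\sqrt{8\gamma}\,sL=\frac{\sqrt{8\gamma}}\beta\,k\le6\epsilon k.$$

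Adding the two bounds proves (iv). ∎

## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. and Strauss, M. J. (2008). Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton Conference on Communication, Control, and Computing*.

Boucheron, S. and Thomas, M. (2012). Concentration inequalities for order statistics. *Electronic Communications in Probability* 17.

Bruer, J. J., Tropp, J. A., Cevher, V. and Becker, S. (2014). Time–data tradeoffs by aggressive smoothing. *Advances in Neural Information Processing Systems* 27.

Candès, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* 35.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* 50.

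Chandrasekaran, V. and Jordan, M. I. (2013). Computational and statistical tradeoffs via convex relaxation. *Proceedings of the National Academy of Sciences* 110.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B* 54.

Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. *Algorithmic Learning Theory*.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics* 16.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics* 44.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics* 38.

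Zhao, T., Li, X., Xu, Y. and Liu, H. Statistical and computational tradeoffs of regularized Dantzig-type estimator. Manuscript.
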